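# A Short Proof That SeLRAP Is at Least as Accurate as the Sequentially Truncated HOSVD

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sequential low-rank approximation and projection (SeLRAP) and the sequentially truncated higher-order singular value decomposition (also called SeMP) compute tensor approximations of low multilinear rank (mrank) without iterating. They compress a tensor in the same way and differ in how they expand the result. Goulart and Comon showed that SeLRAP is at least as accurate as SeMP for third-order tensors and target mrank (1,R,R). This paper proves their theorem by a short induction that uses only Pythagoras' theorem and the minimizing property of orthogonal projections. The same proof covers every tensor order and every target mrank, and shows that the errors are equal only when the outputs are. As in the original theorem, arithmetic is exact and the two algorithms share their compression stage.**

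***Index Terms*—Tensor, multilinear rank, sequential truncation, orthogonal projection, least squares.**

## I. INTRODUCTION

Approximating a tensor by one of low multilinear rank (mrank) is a standard way of compressing multidimensional data. When an iterative solver is too costly, one turns to methods built from a fixed number of singular value decompositions (SVDs). Their outputs are generally suboptimal, so it is useful to know when one method is guaranteed to do at least as well as another.

The truncated higher-order SVD (THOSVD) [1] handles each mode independently. Its sequentially truncated variant [2], called here sequentially optimal modal projections (SeMP), compresses each mode before examining the next. For rank-one approximation, da Silva, Comon and de Almeida added a backward sequence of projections, obtaining sequential rank-one approximation and projection (SeROAP). For third-order tensors, its error is no larger than that of THOSVD [3, Prop. 4.1] or SeMP [4]. Goulart and Comon [5] extended SeROAP to arbitrary mrank, under the name sequential low-rank approximation and projection (SeLRAP). Their main result [5, Thm. 3] is that SeLRAP is at least as accurate as SeMP for third-order tensors and mrank $(1,R,R)$; see also [6]. For other mranks, they give numerical evidence.

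The proof in [5] expands both errors in singular vectors and reduces the comparison to a condition on the last projector used by SeLRAP. It then computes this projector from the SVDs of three unfoldings and Kronecker product identities. That computation is what confines the result to mrank $(1,R,R)$.

This paper gives a proof in which no projector is computed and no singular value appears. Each projection made by SeLRAP solves a least-squares (LS) problem, and the factor used by SeMP is a feasible point of that problem. As long as both algorithms use the same compression stage, this yields the comparison for every order and every mrank. To our knowledge, the general case has not been proved before.

The two ingredients are classical. The orthogonal splitting of the error underlies the analysis of SeMP [2] and Oseledets' inductive analysis of the tensor-train SVD [7]. That an LS update cannot increase the error is the principle behind alternating LS methods [8], [9]. Moreover, [5] already views the projections informally as an attempt to improve on SeMP. Our contribution is to show that these ingredients suffice.

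*Notation:* Following [5], tensors are written $\mathcal X$ and matrices $\mathbf X$. The mode-$n$ unfolding of $\mathcal X$ is $\mathbf X_{\langle n\rangle}$, and $\mathcal X\bullet_n\mathbf A$ is the tensor with mode-$n$ unfolding $\mathbf A\mathbf X_{\langle n\rangle}$. Products along distinct modes commute. The superscripts $H$ and $\dagger$ denote the conjugate transpose and the Moore–Penrose pseudo-inverse, and $\|\cdot\|$ is the Frobenius norm.

## II. STATE OF THE ART

The mrank of a tensor is the tuple of the ranks of its unfoldings. Throughout, we fix $\mathcal X\in\mathbb C^{I_1\times\dots\times I_N}$ with $N\ge2$, and a target $\mathbf r=(R_1,\dots,R_N)$ with $1\le R_n\le I_n$. The aim is to approximate $\mathcal X$ by a tensor whose mrank is entry-wise at most $\mathbf r$. For an algorithm with output $\hat{\mathcal X}_{\rm Alg}$, we write
$$\varepsilon_{\rm Alg}=\|\mathcal X-\hat{\mathcal X}_{\rm Alg}\|^2 .$$
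Arithmetic is exact. Modes are processed in the order $1,\dots,N$; any other order reduces to this one by relabeling.

### A. Truncated HOSVD

THOSVD [1] returns $\mathcal X\bullet_1\mathbf P^{(1)}\cdots\bullet_N\mathbf P^{(N)}$, where $\mathbf P^{(n)}$ is the orthogonal projector onto the span of $R_n$ leading left singular vectors of $\mathbf X_{\langle n\rangle}$.

### B. Sequentially optimal modal projections

SeMP [2] can be written in two stages.

1. *Compression stage:* Set $\mathcal W^{(1)}=\mathcal X$. For $n=1,\dots,N$, let the orthonormal columns of $\mathbf U^{(n)}\in\mathbb C^{I_n\times R_n}$ be $R_n$ leading left singular vectors of $\mathbf W^{(n)}_{\langle n\rangle}$, and set
$$\mathcal W^{(n+1)}=\mathcal W^{(n)}\bullet_n\mathbf U^{(n)H}.\tag{1}$$

2. *Expansion stage:* Set $\mathcal Y^{(N+1)}=\mathcal W^{(N+1)}$ and, for $n=N,\dots,1$,
$$\mathcal Y^{(n)}=\mathcal Y^{(n+1)}\bullet_n\mathbf U^{(n)}.\tag{2}$$

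The output is $\hat{\mathcal X}_{\rm SeMP}=\mathcal Y^{(1)}$.

## III. SEQUENTIAL LOW-RANK APPROXIMATION AND PROJECTION

### A. Algorithm

SeLRAP [5] keeps the first stage of SeMP and replaces the second.

1. *Compression stage:* Take the same $\mathbf U^{(n)}$ and $\mathcal W^{(n)}$ as SeMP.

2. *Projection stage:* Set $\mathcal Z^{(N)}=\mathcal W^{(N+1)}\bullet_N\mathbf U^{(N)}$, which is $\mathcal Y^{(N)}$. For $n=N-1,\dots,1$, project each row of $\mathbf W^{(n)}_{\langle n\rangle}$ orthogonally onto the row space of $\mathbf Z^{(n+1)}_{\langle n\rangle}$:
$$\mathbf Z^{(n)}_{\langle n\rangle}=\mathbf W^{(n)}_{\langle n\rangle}\big(\mathbf Z^{(n+1)}_{\langle n\rangle}\big)^{\dagger}\,\mathbf Z^{(n+1)}_{\langle n\rangle}.\tag{3}$$

The output is $\hat{\mathcal X}_{\rm SeLRAP}=\mathcal Z^{(1)}$. For each $n\le N$, the tensors $\mathcal W^{(n)}$, $\mathcal Y^{(n)}$ and $\mathcal Z^{(n)}$ have the same dimensions. Since $\mathbf B^\dagger=\mathbf B^H(\mathbf B\mathbf B^H)^\dagger$ for every matrix $\mathbf B$, formula (3) is [5, Eq. (5)], including the convention adopted there for rank-deficient unfoldings.

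### B. Rank constraint

By (3), $\mathcal Z^{(n)}=\mathcal Z^{(n+1)}\bullet_n\mathbf A^{(n)}$ for some $I_n\times R_n$ matrix $\mathbf A^{(n)}$. Thus
$$\hat{\mathcal X}_{\rm SeLRAP}=\mathcal W^{(N+1)}\bullet_1\mathbf A^{(1)}\cdots\bullet_{N-1}\mathbf A^{(N-1)}\bullet_N\mathbf U^{(N)} .$$
The $n$th factor has $R_n$ columns, so the mrank is at most $\mathbf r$. This recovers [5, Prop. 2].

### C. Comparison with SeMP

We need one identity. For matrices of compatible sizes with $\mathbf U^H\mathbf U=\mathbf I$, the two terms on the right of
$$\mathbf W-\mathbf U\mathbf T=(\mathbf I-\mathbf U\mathbf U^H)\mathbf W+\mathbf U(\mathbf U^H\mathbf W-\mathbf T)$$
are orthogonal, and the second has norm $\|\mathbf U^H\mathbf W-\mathbf T\|$. Apply this to mode-$n$ unfoldings and use (1). For every tensor $\mathcal T$ with the dimensions of $\mathcal W^{(n+1)}$, Pythagoras' theorem gives
$$\|\mathcal W^{(n)}-\mathcal T\bullet_n\mathbf U^{(n)}\|^2=d_n+\|\mathcal W^{(n+1)}-\mathcal T\|^2,\tag{4}$$
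where $d_n=\|(\mathbf I-\mathbf U^{(n)}\mathbf U^{(n)H})\mathbf W^{(n)}_{\langle n\rangle}\|^2$ does not depend on $\mathcal T$.

**Theorem 1.** *Let $\mathcal X\in\mathbb C^{I_1\times\dots\times I_N}$ with $N\ge 2$, and let $1\le R_n\le I_n$ for all $n$. The approximations produced by SeLRAP and SeMP from the same compression stage satisfy*
$$\|\mathcal X-\hat{\mathcal X}_{\rm SeLRAP}\|^2\le\|\mathcal X-\hat{\mathcal X}_{\rm SeMP}\|^2 .$$

*Proof.* We show by descending induction that $\|\mathcal W^{(n)}-\mathcal Z^{(n)}\|\le\|\mathcal W^{(n)}-\mathcal Y^{(n)}\|$. This holds for $n=N$ because $\mathcal Z^{(N)}=\mathcal Y^{(N)}$.

Let $n<N$. By (3), $\mathbf Z^{(n)}_{\langle n\rangle}$ is closest to $\mathbf W^{(n)}_{\langle n\rangle}$ among the matrices whose rows lie in the row space of $\mathbf Z^{(n+1)}_{\langle n\rangle}$. One such matrix is $\mathbf U^{(n)}\mathbf Z^{(n+1)}_{\langle n\rangle}$. Hence
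$$
\begin{aligned}
\|\mathcal W^{(n)}-\mathcal Z^{(n)}\|^2
&\le\|\mathcal W^{(n)}-\mathcal Z^{(n+1)}\bullet_n\mathbf U^{(n)}\|^2\\
&=d_n+\|\mathcal W^{(n+1)}-\mathcal Z^{(n+1)}\|^2&&\text{by (4)}\\
&\le d_n+\|\mathcal W^{(n+1)}-\mathcal Y^{(n+1)}\|^2&&\text{by induction}\\
&=\|\mathcal W^{(n)}-\mathcal Y^{(n)}\|^2&&\text{by (4) and (2).}
\end{aligned}
$$
The case $n=1$ is the claim. $\square$

Taking $N=3$ and $\mathbf r=(1,R,R)$ gives Theorem 3 of [5]. Taking $\mathbf r=(1,\dots,1)$ extends the comparison of SeROAP with SeMP [4] to all orders.

The proof uses only that the columns of each $\mathbf U^{(n)}$ are orthonormal, so it also applies when the shared factors come from approximate SVDs. With exact SVDs, $\varepsilon_{\rm SeMP}$ is known to be at most $N$ times the least squared error attainable with mrank at most $\mathbf r$ (see [2] and [5, Sec. II]). By Theorem 1, SeLRAP inherits this bound.

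The same argument gives the exact improvement.

**Corollary 2.** *Under the assumptions of Theorem 1,*
$$\varepsilon_{\rm SeMP}-\varepsilon_{\rm SeLRAP}=\sum_{n=1}^{N-1}g_n,\qquad g_n=\|\mathcal Z^{(n)}-\mathcal Z^{(n+1)}\bullet_n\mathbf U^{(n)}\|^2.\tag{5}$$
*In particular, the two errors are equal if and only if the two outputs are equal.*

*Proof.* The rows of $\mathbf W^{(n)}_{\langle n\rangle}-\mathbf Z^{(n)}_{\langle n\rangle}$ are orthogonal to the row space of $\mathbf Z^{(n+1)}_{\langle n\rangle}$, which contains the rows of $\mathbf Z^{(n)}_{\langle n\rangle}-\mathbf U^{(n)}\mathbf Z^{(n+1)}_{\langle n\rangle}$. So the two sides of the first inequality in the displayed chain differ by exactly $g_n$. The differences
$$\delta_n=\|\mathcal W^{(n)}-\mathcal Y^{(n)}\|^2-\|\mathcal W^{(n)}-\mathcal Z^{(n)}\|^2$$
therefore satisfy $\delta_n=g_n+\delta_{n+1}$ and $\delta_N=0$, which proves (5). If every $g_n$ vanishes, the tensors $\mathcal Z^{(n)}$ obey recursion (2), so $\mathcal Z^{(1)}=\mathcal Y^{(1)}$. The converse is immediate. $\square$

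For completeness, we also recover the comparison with THOSVD in [5, Cor. 4]. Its second inequality is due to [2, Thm. 7.2], and follows from (4) as well.

**Corollary 3.** *In Theorem 1, let $N=3$ and $\mathbf r=(1,R,R)$. Suppose that THOSVD uses the same leading left singular vector $\mathbf U^{(1)}$ of $\mathbf X_{\langle1\rangle}$ as the other two algorithms. Then*
$$\varepsilon_{\rm SeLRAP}\le\varepsilon_{\rm SeMP}\le\varepsilon_{\rm THOSVD}.$$

*Proof.* Only the second inequality remains to be shown. Identify tensors of size $1\times a\times b$ with $a\times b$ matrices, and let $\mathbf M$ correspond to $\mathcal W^{(2)}$. The unfolding $\mathbf W^{(3)}_{\langle3\rangle}$ has $R$ columns, so the last truncation discards nothing and $\mathcal Y^{(3)}=\mathcal W^{(3)}$. Hence $\mathcal Y^{(2)}$ corresponds to $\mathbf U^{(2)}\mathbf U^{(2)H}\mathbf M$. By the Eckart–Young theorem, this matrix is closest to $\mathbf M$ among those of rank at most $R$.

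The THOSVD output has the form $\mathcal T\bullet_1\mathbf U^{(1)}$, where $\mathcal T$ corresponds to a matrix of rank at most $R$. Thus $\|\mathcal W^{(2)}-\mathcal Y^{(2)}\|\le\|\mathcal W^{(2)}-\mathcal T\|$, and (4) with $n=1$ concludes the proof. $\square$

## IV. EXAMPLES AND EARLIER NUMERICAL RESULTS

### A. Two exact examples

In both examples $\mathbf r=(1,1,1)$, and a tensor is described by its two mode-1 slices.

First, the inequality in Theorem 1 can be strict. Take the slices $\operatorname{Diag}(4,2)$ and $\operatorname{Diag}(1,-2)$. They are orthogonal and the first has the larger norm, so we may take $\mathbf U^{(1)}=(1,0)^T$. Both $\mathcal Y^{(2)}$ and $\mathcal Z^{(2)}$ then correspond to $\operatorname{Diag}(4,0)$. SeMP returns the slices $\operatorname{Diag}(4,0)$ and $\mathbf 0$, with squared error 9. SeLRAP returns $\operatorname{Diag}(4,0)$ and $\operatorname{Diag}(1,0)$, with squared error 8.

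Second, the two algorithms must resolve ties between singular values in the same way, as they do in the proof in [5]. For the slices $\operatorname{Diag}(\sqrt2,0,0)$ and $\operatorname{Diag}(0,1,1)$, both $(1,0)^T$ and $(0,1)^T$ are valid choices of $\mathbf U^{(1)}$. SeMP with the first has squared error 2, whereas SeLRAP with the second has squared error 3.

### B. Relation to published simulations

In nine of the ten scenarios of [5, Sec. IV-A], SeLRAP was more accurate than SeMP in every trial, in agreement with Theorem 1. In the remaining one, with dimensions $20\times8\times4$ and $\mathbf r=(2,2,1)$, SeLRAP is reported to be less accurate than SeMP in 0.30% of the trials. Theorem 1 rules this out for the algorithms as defined. Those outcomes must therefore come from rounding or from a difference between the implementation and the definitions. We have not examined the code and cannot say which.

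## V. CONCLUSION

We have shown that the comparison between SeLRAP and SeMP follows from one LS inequality and one orthogonal splitting per mode. In exact arithmetic and with a shared compression stage, SeLRAP either returns the same tensor as SeMP or a strictly more accurate one, for every order and target mrank. The theorem of Goulart and Comon is the third-order case with mrank $(1,R,R)$. The comparison with THOSVD is established here only in that case.
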